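# Tight conditional lower bounds for finding equilibria of N-person games on the product space of unit simplices

Claude

*Autonomous unpublished manuscript*

The mixed strategies of a game with $N$ players and $n+1$ pure strategies each form a product of unit simplices of dimension $M=Nn$. Algebraic methods approximate an equilibrium in time $N^{O(M)}$, up to a factor polynomial in the number of digits. We show that, for absolute constants $c$ and $C$, every End-of-Line instance of size $cM\log N$ reduces to solving one such game with accuracy $(n+1)^{-CN}$. Hence, if End-of-Line needs time $2^{\Omega(s)}$ on circuits of size $s$, then time $N^{\Omega(M)}$ is necessary, whether $N$ or $n$ grows. Under this hypothesis, two-strategy games with a table of $R$ entries have complexity $R^{\Theta(\log\log R)}$ at that accuracy and admit no fully polynomial approximation scheme. A fixed small accuracy $\varepsilon$ then costs $R^{\Omega(\log\log(1/\varepsilon))}$. Under the ordinary exponential time hypothesis, deciding whether some equilibrium gives a strategy at least a prescribed probability has complexity $N^{\Theta(M)}$. Without any hypothesis, we obtain two-strategy games on which the product-ray algorithm, run from the barycenter on a fine grid, makes $N^{\Omega(N)}$ pivot steps.

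*Key words:* Nash equilibrium, nonlinear complementarity problem, simplicial algorithm, PPAD, batch code.

## 1. Introduction

An equilibrium of a noncooperative $N$-person game solves a nonlinear complementarity problem on a product $S$ of $N$ unit simplices. Simplicial restart algorithms for this problem were developed by van der Laan and Talman [13] and by Doup and Talman [7]. On the games reported in [7], which have three or four players, the product-ray algorithm reaches ten digits of accuracy within seventy pivot steps. This raises the question of what accuracy must cost when there are more players. In particular, can any algorithm reach high accuracy in time polynomial in the size of the loss table when each player has only two strategies?

Let each player have $n+1$ strategies, so that $S$ has dimension $M=Nn$ and the table has $R=N(n+1)^N$ entries. General methods for polynomial equations, applied to games by Lipton and Markakis [14], give the time bound $N^{O(M)}$ up to polynomial factors. For fixed $n$ this is $R^{O(\log\log R)}$. For fixed $n$ and fixed accuracy, Babichenko, Barman and Peretz [3] obtained $R^{O(\log\log\log R)}$. Arieli and Babichenko [1] gave a polynomial algorithm when, in addition, a fixed fraction of the players need not respond well.

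The known lower bounds do not answer the question. The PPAD-completeness theorems for tables [5, 6], and the conditional bounds for two players of Rubinstein [21] and Golowich [9], let the number of strategies grow. The query bounds for many players [2, 21] cannot exceed $R$, since $R$ queries reveal the game. A two-strategy game can have about $N!/e$ equilibria [16], and its equilibrium probabilities can have algebraic degree of that order [17]. Neither fact bounds the work needed to approximate one equilibrium. We know of no earlier superpolynomial lower bound for a fixed number of strategies, even a conditional one.

Our main theorem is an unconditional reduction. For every $d$ with $2\le d\le N$, a game solved with accuracy $(n+1)^{-Cd}$ can encode any End-of-Line instance of size $cM\log d$. If End-of-Line needs time exponential in its size, this accuracy therefore costs $d^{\Omega(M)}$. For $d=N$ this matches the algebraic upper bound up to the constant in the exponent. For $d=N^{o(1)}$ we prove only the lower bound. Our hypothesis is stronger than the exponential time hypothesis for PPAD of [4, 21], which allows a polylogarithmic loss in the exponent and so cannot distinguish $2^N$ from $N^N$. For a decision problem of the type studied by Gilboa and Zemel [8], the ordinary exponential time hypothesis [11] suffices.

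The reduction must store order $\log d$ bits in each coordinate of $S$. Grouping bits in this way is familiar from other slightly superexponential lower bounds [15]. The obstacle in a game is that expected losses are affine in the strategy of each player, whereas reading $\log d$ bits of a number takes a polynomial of degree $d^{\Omega(1)}$. Making that many copies of each player would cost more than it gains. We instead store the variables in a batch code in the sense of Ishai, Kushilevitz, Ostrovsky and Sahai [12]. Each variable can then be read many times from disjoint sets of players, while the number of players grows only by a constant factor. We also need a fixed point formulation of End-of-Line that loses only a constant factor in size.

Section 2 states the main theorem and derives its consequences. Section 3 gives the fixed point formulation, Section 4 makes it multi-affine, and Section 5 turns it into a game. The decision problem is treated in Section 6. In Section 7 we return to the product-ray algorithm.

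## 2. The equilibrium problem on the product space S

Let $S^n$ be the unit simplex in $\mathbb R^{n+1}$ and let $S=(S^n)^N$, where $N\ge2$ and $n\ge1$. A *game of format $(N,n)$* is a table of $R$ rational losses in $[0,1]$. For $x\in S$, let $m_{j,h}(x)$ be the expected loss of player $j$ when he uses pure strategy $h$ against $x$. As in [7], put

$$z_{j,h}(x)=\sum_l x_{j,l}\,m_{j,l}(x)-m_{j,h}(x).\tag{2.1}$$

The point $x$ is an *$\varepsilon$-equilibrium* if $z_{j,h}(x)\le\varepsilon$ for all $(j,h)$. It is an *equilibrium* if this holds with $\varepsilon=0$.

Conversely, suppose functions $m_{j,h}:S\to[0,1]$ are independent of $x_j$ and affine in each other $x_i$ separately. Then they are the expected losses of the game given by their values at the vertices of $S$.

Logarithms have base two and $\|\cdot\|$ is the maximum norm. We write $\operatorname{clip}t=\min(1,\max(0,t))$, applied to vectors componentwise.

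**Definition 2.1.** An instance of *End-of-Line* [6, 18] consists of Boolean circuits $\operatorname{suc},\operatorname{pre}:\{0,1\}^r\to\{0,1\}^r$, with gates of fan-in at most two, such that $\operatorname{pre}(0)=0\ne\operatorname{suc}(0)$. Its *size* is $r$ plus the number of gates. A *solution* is a string $u$ with $\operatorname{pre}(\operatorname{suc}(u))\ne u$, or a string $u\neq0$ with $\operatorname{suc}(\operatorname{pre}(u))\ne u$.

**Theorem 2.2.** *There are absolute positive constants $c$ and $C$ with the following property. Given integers $n\ge1$ and $2\le d\le N$, and an End-of-Line instance of size*

$$s\le cM\log d,$$

*one can construct in time polynomial in $R$ a game of format $(N,n)$ such that every rational $(n+1)^{-Cd}$-equilibrium yields a solution of the instance in polynomial time. Each loss has at most $Cd\log(n+1)$ bits.*

The proof is completed in Section 5. Taking $n=1$ and $d=N$ shows that a fully polynomial approximation scheme for two-strategy games would solve End-of-Line in time $2^{O(s/\log s)}$.

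**Hypothesis 2.3.** There is a $\gamma>0$ such that no algorithm solves all End-of-Line instances in time $O(2^{\gamma s})$, where $s$ is the size.

Call a family of triples $(N,n,d)$, with $2\le d\le N$, *dense* if for every large integer $t$ one can find in time polynomial in $t$ a member with $t\le M\log d\le2t$.

**Corollary 2.4.** *Under Hypothesis 2.3 there are positive constants $c'$ and $C'$ with the following property. For any dense family whose members satisfy $\max(n,d)\ge C'$, no algorithm finds $(n+1)^{-Cd}$-equilibria in time $O(d^{c'M})$ throughout the family, even when each loss has at most $Cd\log(n+1)$ bits.*

**Proof.** Given an instance of large size $s$, put $t=\lceil s/c\rceil$ and choose a triple with $t\le M\log d\le2t$. Then

$$\log R\le2N\log(n+1)\le4t\,\frac{\log(n+1)}{n\log d}.$$

The last fraction tends to zero as $\max(n,d)$ grows. So for large $C'$ the game of Theorem 2.2 is constructed in time $O(2^{\gamma s})$. The supposed algorithm solves it in time $O(2^{2c't})$, which also bounds the length of its output. For small $c'$ we obtain a solution of the instance in total time $O(2^{\gamma s})$, a contradiction. $\square$

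If the hypothesis is assumed for randomized algorithms, the corollary holds for them too. The following upper bound is a standard application of known methods, as in [14].

**Lemma 2.5.** *Suppose all numbers in the input have at most $\tau$ bits. An $\varepsilon$-equilibrium can be found in time $N^{O(M)}\operatorname{poly}(\tau,\log(1/\varepsilon))$. For rational $t\in[0,1]$, the existence of an equilibrium with $x_{1,1}\ge t$ can be decided in time $N^{O(M)}\operatorname{poly}(\tau)$.*

**Proof.** We use the following case of a theorem of Renegar [20]. Let a polynomial in $v$ variables have degree at most $\Delta\ge2$, integer coefficients of at most $\tau'$ bits, and all its real zeros in $[-1,1]^v$. In time $\Delta^{O(v)}\operatorname{poly}(\tau',\log(1/\varepsilon'))$ one can either find a point within $\varepsilon'$ of a real zero or conclude that there is none.

Substitute $x_{j,h}=u_{j,h}^2$ in

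$$\sum_j\Big(\sum_hx_{j,h}-1\Big)^2+\sum_{j,h}\big(z_{j,h}(x)+w_{j,h}^2\big)^2$$

and clear denominators. The resulting polynomial in $(u,w)$ has degree at most $4N$ and at most $4M$ variables. Its real zeros give exactly the equilibria. Approximate a zero within $\varepsilon/\operatorname{poly}(M)$, square the $u_{j,h}$, and normalize. For the decision problem, add the term $(x_{1,1}-t-w_0^2)^2$. $\square$

Under Hypothesis 2.3 we obtain in particular the following conclusions.

1. For fixed $n$, take $d=N\to\infty$. Accuracy $(n+1)^{-CN}$, which is inverse polynomial in $R$, has complexity $R^{\Theta(\log\log R)}$. Hence there is no fully polynomial approximation scheme.
2. For fixed $N$, take $d=N$ and $n\to\infty$. The same accuracy has complexity $N^{\Theta(M)}$, with constants in the exponent independent of $N$. For bimatrix games this is $2^{\Theta(n)}$.
3. For $n=1$ and a fixed, sufficiently small $\varepsilon$, take $d=\lfloor C^{-1}\log(1/\varepsilon)\rfloor$. The time needed is $R^{\Omega(\log\log(1/\varepsilon))}$. Hence no approximation scheme has running time $g(\varepsilon)R^{O(1)}$, whatever the function $g$.

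## 3. A fixed point problem with few variables

**Definition 3.1.** For an integer $\Lambda\ge2$, a *$\Lambda$-network* is a map $f:[0,1]^I\to[0,1]^I$ in which each *rule* $f_i$ depends on at most $\Lambda$ variables and is $\Lambda$-Lipschitz. A point $X$ is an *approximate fixed point* if $\|f(X)-X\|\le1/\Lambda$.

**Lemma 3.2.** *There is an integer $a\ge100$ with the following property. For every integer $k\ge1$ and every End-of-Line instance of size $s$, there is an $a2^k$-network with at most $a(s/k+1)$ variables such that every approximate fixed point yields a solution by rounding.*

Moving forward along the line and backward away from it is an idea of Hirsch, Papadimitriou and Vavasis [10]. Storing two consecutive vertices and changing one at a time is also done in [21]. Below, a single clock with two coordinates controls both devices.

**Proof.** We may assume that $r=qk$ for an integer $q$. Otherwise append bits, and let both circuits fix every string whose appended bits are not all zero. This creates no new solutions and gives size $O(s+k)$.

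*Words and circuits.* Put $K=2^k$ and $\delta=1/(100K)$. A word of $k$ bits, read as an integer $w\in\{0,\dots,K-1\}$, has *code* $w/K$. A number is *legible* if it is within $1/(3K)$ of a code, and *sharp* if it is within $\delta$ of a code. A vector is legible or sharp if all its components are. A legible vector $U$ determines a string $\hat U$.

Consider any $[0,1]$-valued function of at most $2k$ words. On legible arguments it is constant on each of at most $K^{2k}$ boxes, whose mutual distances are at least $1/(3K)$. It therefore has the $3K$-Lipschitz extension

$$X\longmapsto\min_{\text{boxes }B}\ \operatorname{clip}\big(\text{value on }B+3K\operatorname{dist}(X,B)\big).\tag{3.1}$$

All functions of words are extended in this way. In particular, $[U]$ denotes the extension of componentwise rounding to the nearest code.

To simulate a circuit, order its gates topologically and divide them into consecutive groups of $k$. Give each group one variable. Its rule is the code of the values of its gates, as a function of the at most $2k$ input words and earlier groups that feed it. Suppose that every variable is within $\delta$ of its rule and that the input is legible. By induction, all group variables are then sharp and encode the correct values.

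We also need the disjunction of several $[0,1]$-valued tests. Use a binary tree of variables. The rule of a leaf is its test, and the rule of an inner node is $\psi$ of the maximum of its children, where $\psi(t)=\operatorname{clip}(3t-1)$. The result is $\psi$ of the root. If each variable is within $\delta$ of its rule, the result is $0$ when all tests are $0$, and it is $1$ when some test is $1$.

*The network.* The main variables are $U,V\in[0,1]^q$ and a complex number $\zeta$, the clock. Its real and imaginary parts lie in $[-1,1]$ and are stored after rescaling to $[0,1]$.

We simulate three separate circuits, with inputs $U$, $V$ and $(U,V)$, and add three disjunction trees with piecewise linear tests. This takes $O(s/k+1)$ variables. It provides the quantities below, whose components lie in $[0,1]$ and which have the stated properties whenever every variable is within $\delta$ of its rule.

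- If $U$ is legible, $U'$ is the code vector of $\operatorname{suc}(\hat U)$. If $V$ is legible, $V'$ is the code vector of $\operatorname{pre}(\hat V)$.
- If both are legible, then $G_0,G_1\in\{0,1\}$. Here $G_0=0$ exactly when $\hat U=\hat V$, and $G_1=0$ exactly when $\operatorname{suc}(\hat U)=\hat V$ and $\operatorname{pre}(\hat V)=\hat U$.
- $F_U=0$ if $U$ is sharp, and $F_U=1$ if $U$ is not legible. The same holds for $F_V$ and $V$.
- $Z=1$ if all components of $U$ and $V$ are at most $\delta$, and $Z=0$ if some component exceeds $1/(3K)$.

Each component of these quantities is an $O(K)$-Lipschitz function of $O(k)$ variables. Put $B_e=\max(F_U,F_V,G_e)$ for $e=0,1$.

For $i=0,\dots,7$, let arc $i$ consist of the arguments within $22.5^\circ$ of $i\cdot45^\circ$. Table 1 defines $\lambda$, $\mu$ and $A$ continuously in $\arg\zeta$.

**Table 1.** An arrow denotes linear interpolation as $\arg\zeta$ increases.

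| Arc | $(\lambda,\mu)$ | $A$ |
|---|---|---|
| 0 | $(0,1)$ | $F_U\to B_1$ |
| 1 | $(0,1)\to(1,1)$ | $B_1$ |
| 2 | $(1,1)$ | $B_1\to F_V$ |
| 3 | $(1,1)\to(1,0)$ | $F_V$ |
| 4 | $(1,0)$ | $F_V\to B_0$ |
| 5 | $(1,0)\to(0,0)$ | $B_0$ |
| 6 | $(0,0)$ | $B_0\to F_U$ |
| 7 | $(0,0)\to(0,1)$ | $F_U$ |

Let $\rho=\operatorname{clip}(4|\zeta|-1)$, let $\varphi$ be the angle $\rho(1-2A)\cdot10^\circ$, and let $\nu(w)=w/\max(|w|,1/8)$. The rules of the main variables are

$$
\begin{aligned}
U^+&=\rho\Big((1-\lambda)[U]+\lambda\big((1-\mu)[V]+\mu V'\big)\Big),\\
V^+&=\rho\Big(\lambda[V]+(1-\lambda)\big((1-\mu)[U]+\mu U'\big)\Big),\\
\zeta^+&=\nu\big(Z+(1-Z)\zeta e^{\mathrm i\varphi}\big).
\end{aligned}\tag{3.2}
$$

The quantities in Table 1 occur only with the factor $\rho$, which vanishes for $|\zeta|\le1/4$. Hence all rules are $O(K)$-Lipschitz and depend on $O(k)$ variables. For a large constant $a$ we have an $aK$-network of the required size.

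Take an approximate fixed point. Every variable is within $\delta$ of its rule, and

$$|\zeta-\zeta^+|\le3\delta<\sin10^\circ.\tag{3.3}$$

*Step 1: $Z=0$.* Suppose that $Z>0$. Then $U$ and $V$ are legible with $\hat U=\hat V=0$, so that

$$U^+=0,\qquad V^+=\rho(1-\lambda)\mu U'.$$

Since $\operatorname{suc}(0)\neq0$, some component of $U'$ is at least $1/K$. All components of $V$ are at most $1/(3K)$. So it is impossible that $\rho=1$ and $\zeta$ lies on arc 0. This excludes $Z=1$, which would give $\zeta^+=1$.

Thus $0<Z<1$, and therefore $V^+\ne0$. It follows that $|\zeta|>1/4$ and that $\zeta$ lies on arc 7, 0 or 1. The points $1$ and $\zeta e^{\mathrm i\varphi}$ then form an acute angle at the origin, so their convex combinations have modulus at least $1/(4\sqrt2)>1/8$. Consequently $|\zeta^+|=1$ and $\rho=1$, which rules out arc 0.

On arc 7 we have $A=F_U=0$, so $\arg\zeta+10^\circ\le\arg\zeta^+\le0$. On arc 1 we have $G_1=1$ and $A=1$, so $0\le\arg\zeta^+\le\arg\zeta-10^\circ$. Both cases contradict (3.3).

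*Step 2: $\rho=1$ and $0<A<1$.* If $|\zeta|\le1/4$, then $U^+=V^+=0$ and $Z=1$, contrary to Step 1. So $\zeta^+=e^{\mathrm i\varphi}\zeta/|\zeta|$. By (3.3), $\rho=1$ and $|\varphi|<10^\circ$, which gives $0<A<1$.

*Step 3: a solution.* Suppose that $\lambda=0$. If $U$ is not legible, then $F_U=1$. If it is legible, then $U^+=[U]$, so $U$ is sharp and $F_U=0$. Thus $F_U\in\{0,1\}$. Likewise $F_V\in\{0,1\}$ when $\lambda=1$.

Suppose that $\mu\in\{0,1\}$. Then $B_\mu=1$ unless $U$ and $V$ are legible and $G_\mu=0$. In that case (3.2) gives $U^+=[U]$ and $V^+=[V]$, so both vectors are sharp and $B_\mu=0$. Thus $B_\mu\in\{0,1\}$.

By Step 2 and Table 1, $\zeta$ therefore lies on an even arc, and the two values interpolated there differ. Since $B_\mu\ge F_U,F_V$, the relevant $F$ is $0$ and $B_\mu=1$. The vector belonging to that $F$ is legible, so by (3.2) both vectors are sharp. Hence $G_\mu=1$.

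On arcs 4 and 6, (3.2) gives $\hat U=\hat V$, contradicting $G_0=1$. On arc 0 it gives $\hat V=\operatorname{suc}(\hat U)$, so $G_1=1$ says that $\hat U$ is a solution. On arc 2 it gives $\hat U=\operatorname{pre}(\hat V)$, so $\operatorname{suc}(\operatorname{pre}(\hat V))\ne\hat V$. Here $\hat V\ne0$, since otherwise $U^+=V^+=0$ and $Z=1$. Thus $\hat V$ is a solution. $\square$

By (3.1) and (3.2), a rule can be evaluated at a rational point in time $2^{O(k^2)}$ times a polynomial in $s$, the length of the point and the number of digits required.

## 4. The multi-affine representation of a network

Fix a format $(N,n)$ and put $J=\lfloor N/2\rfloor$ and $L=\lfloor(n+1)/2\rfloor$. Then $L\ge n/2$ and $JL\ge M/6$.

**Definition 4.1.** A *system* has $J$ *stations* with $L$ *registers* each. Register $i$ has a real variable $X_i$ and a polynomial $P_i(X)$ with rational coefficients. Each $P_i$ must be affine in the variables of any one station when the other variables are fixed. A number $W\ge L$ is a *height* of the system if $|P_i|\le W$ on $[0,L]^{JL}$ for all $i$. A vector $X$ is a *$\theta$-solution* if for all $i$

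$$|X_i-\operatorname{clip}P_i(X)|\le\theta.\tag{4.1}$$

Let $f$ be a $\Lambda$-network whose set $I$ of variables is contained in the set of registers. The system *represents $f$ with tolerance* $\theta\le1/(2\Lambda)$ if

$$|P_i(X)-f_i(\operatorname{clip}X)|\le\frac1{2\Lambda},\qquad i\in I,\tag{4.2}$$

whenever $X\in[-\theta,1+\theta]^{JL}$ satisfies (4.1) for all $i\notin I$.

For such a system, (4.1) and (4.2) show that every $\theta$-solution, clipped and restricted to $I$, is an approximate fixed point of $f$.

We use a batch code made of lines in a finite space. Codes of this kind are known, see Polyanskii and Vorobyev [19], and we include the short argument that we need. Let $p$ be a prime. Call a line in $\mathbb F_p^3$ *admissible* if its direction is $(1,t,t^2)$ for some $t\in\mathbb F_p$. There are $p^3$ admissible lines. Each point lies on $p$ of them, and no three of these are coplanar, by Vandermonde's determinant. For a point $u$ on a line $\ell$, the *recovery set* of $(u,\ell)$ consists of the object $\ell$ itself and the points of $\ell$ other than $u$.

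**Lemma 4.2.** *Let $u_1,\dots,u_Q$ be points, not necessarily distinct, with $Q\le p/2$. There are admissible lines $\ell_t\ni u_t$ such that the recovery sets of the pairs $(u_t,\ell_t)$ are pairwise disjoint.*

**Proof.** Choose the lines in order. An earlier line containing $u_t$ excludes only itself as a choice for $\ell_t$, since any other line through $u_t$ meets it only in $u_t$. An earlier line not containing $u_t$ excludes only lines in the plane that it spans with $u_t$, hence at most two. So at most $2(Q-1)<p$ choices are excluded. $\square$

**Lemma 4.3.** (a) *For every $\Lambda$ there is an integer $C_\Lambda$ such that every $\Lambda$-network with at most $M/C_\Lambda$ variables is represented by a system with tolerance $1/C_\Lambda$ and height $C_\Lambda L$.*

(b) *Let $2^{20}\Lambda^{21}\le N$, and let $p$ be a prime with $32\Lambda^7\le p\le64\Lambda^7$. Every $\Lambda$-network with at most $M/16$ variables is represented by a system with tolerance $p^{-3}$ and height $(3pL)^p$.*

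**Proof.** In both parts, $\tilde f_i(y)$ denotes a multiple of $1/(8\Lambda)$ in $[0,1]$ that is within $1/(8\Lambda)$ of $f_i(y)$. Unused registers get the polynomial zero.

(a) Let $y$ run over the grid of spacing $1/(16\Lambda^2)$ in the variables on which $f_i$ depends. On the cube of these variables, the function

$$\min_y\ \operatorname{clip}\big(\tilde f_i(y)+\Lambda\|X-y\|\big)$$

differs from $f_i$ by at most $1/(4\Lambda)$. For $u,v\in[0,1]$ we have

$$
\begin{aligned}
|u-v|&=\operatorname{clip}(u-v)+\operatorname{clip}(v-u),\\
\max(u,v)&=u+\operatorname{clip}(v-u),\\
\min(u,v)&=u-\operatorname{clip}(u-v).
\end{aligned}
$$

So the value of this function at $\operatorname{clip}X$ is computed by a sequence of instructions, each of which clips an affine function of the inputs and earlier results. The number of instructions and their coefficients are bounded in terms of $\Lambda$.

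Give each instruction a register, with that affine function as its polynomial, and let $P_i$ be the variable of the last instruction. An error of $\theta$ in each instruction changes the result by $O_\Lambda(\theta)$. Thus (4.2) holds for a small enough $\theta$ depending only on $\Lambda$. All polynomials are affine, so the registers can be assigned to stations arbitrarily.

(b) We have $4p^3\le N$. Take $\lfloor N/(4p^3)\rfloor$ disjoint copies of $\mathbb F_p^3$, and assign one station to each point and one to each admissible line. This uses at most $J$ stations. At least $N/8$ of them belong to points, so the network variables fit in the registers of the point stations. Write $X_{u,l}$ and $X_{\ell,l}$ for register $l$ of a point $u$ and of a line $\ell$. The line stations store averages:

$$P_{\ell,l}(X)=\frac1p\sum_{u\in\ell}X_{u,l}.$$

Fix a rule $f_i$ and put $D=16\Lambda^6$. Introduce $D$ formal copies of each variable on which $f_i$ depends. This gives arguments $\xi_1,\dots,\xi_Q$, where $Q\le\Lambda D\le p/2$. Let $H$ be the polynomial, affine in each $\xi_t$, whose value at a point of $\{0,1\}^Q$ is $\tilde f_i$ evaluated at the averages of the $D$ copies of each variable.

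Suppose that all copies of each variable equal the corresponding component of some $y\in[0,1]^I$. Then $H$ is the expectation of $\tilde f_i$ at averages of independent Bernoulli variables, as in Bernstein's approximation theorem. Each average has standard deviation at most $1/(2\sqrt D)$. At such a point, therefore,

$$|H-f_i(y)|\le\frac1{8\Lambda}+\frac{\Lambda^2}{2\sqrt D}=\frac1{4\Lambda}.\tag{4.3}$$

Let $\xi_t$ be a copy of the variable in register $(u_t,l_t)$. Choose lines $\ell_t$ by Lemma 4.2, applied in each copy of $\mathbb F_p^3$. Define $P_i$ by substituting in $H$

$$\xi_t=pX_{\ell_t,l_t}-\sum_{u\in\ell_t\setminus\{u_t\}}X_{u,l_t}.\tag{4.4}$$

No station occurs in two of these linear forms. Hence $P_i$ is affine in each station. The interpolation formula on $\{0,1\}^Q$ gives

$$|H(\xi)|\le\prod_t\big(|\xi_t|+|1-\xi_t|\big),\tag{4.5}$$

and the same bound holds for each first partial derivative of $H$. On $[0,L]^{JL}$ we have $|\xi_t|\le pL$, so $(3pL)^p$ is a height.

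It remains to prove (4.2) for $\theta=p^{-3}$. Let $X$ be as in Definition 4.1. The averages lie in $[-\theta,1+\theta]$, so each line register is within $2\theta$ of its average. By (4.4),

$$|\xi_t-\operatorname{clip}X_{u_t,l_t}|\le2p\theta+\theta\le3/p^2.$$

Within distance $3/p^2$ of the unit cube, the right side of (4.5) is at most $(1+6/p^2)^Q\le3$. Replacing every $\xi_t$ by $\operatorname{clip}X_{u_t,l_t}$ therefore changes $H$ by at most $9Q/p^2\le5/p\le1/(4\Lambda)$. Together with (4.3), this gives (4.2). $\square$

## 5. The construction of the game

Each station becomes a pair of players, its *holder* and its *checker*. As in [5, 6], the checker enforces the equations, and a matching pennies game with much larger stakes spreads both players evenly over the registers.

**Lemma 5.1.** *Let a system have height $W$, and let $0<\theta\le1/4$, both rational. There is a game of format $(N,n)$ in which every $\varepsilon$-equilibrium with*

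$$\varepsilon\le\frac{\theta^2}{768L^3W}\tag{5.1}$$

*yields a $\theta$-solution. Each variable of the solution is $L$ times the probability of a specified pure strategy.*

**Proof.** Both players of station $j$ have strategies $(l,e)$, with $1\le l\le L$ and $e\in\{0,1\}$. Let $\alpha_l$ and $\beta_l$ be the probabilities that the holder and the checker, respectively, choose first component $l$. Let $X_{j,l}$ and $Y_{j,l}$ be $L$ times their respective probabilities of $(l,1)$. Put $\kappa=\theta/(12L^2)$ and $\eta=\kappa/(2W)$. The expected losses of $(l,e)$ are

$$
\begin{aligned}
\text{holder:}&\quad\tfrac14\big(2-\beta_l+\eta e(1-2Y_{j,l})\big),\\
\text{checker:}&\quad\tfrac14\big(2+\alpha_l+\eta e(X_{j,l}-P_{j,l}(X))\big).
\end{aligned}\tag{5.2}
$$

Each expression is independent of the player's own strategy and affine in that of every other player. Inside the brackets, the terms containing $\eta$ have absolute value at most $\kappa$. Thus (5.2) defines a game with losses in $[0,1]$. To obtain format $(N,n)$, add if necessary a duplicate of strategy $(1,0)$, and a player with constant loss who affects nobody. Merging duplicates and deleting that player preserves $\varepsilon$-equilibria.

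Take an $\varepsilon$-equilibrium satisfying (5.1). Since $4\varepsilon\le\kappa$, the equilibrium inequalities of the holder and the checker give

$$\max_l\beta_l-3\kappa\le\sum_l\alpha_l\beta_l\le\min_l\alpha_l+3\kappa.$$

Also $\min_l\alpha_l\le1/L\le\max_l\beta_l$. Hence $\beta_l\le1/L+6\kappa$ and $\alpha_l\ge1/L-6\kappa$ for all $l$. Both vectors sum to one, so

$$|L\alpha_l-1|\le\theta/2,\qquad|L\beta_l-1|\le\theta/2.$$

Fix $(j,l)$ and omit these indices from $X$, $Y$ and $P$. We have $0\le X\le1+\theta/2$, and (5.1) says that $4L\varepsilon/\eta\le\theta/8$.

Suppose that $P-X>\theta$. The checker can move all probability from $(l,0)$ to $(l,1)$, so $(L\beta_l-Y)\eta\theta\le4L\varepsilon$. Therefore $Y\ge1-\theta/2-1/8\ge3/4$. The same move by the holder shows that $(L\alpha_l-X)\eta/2\le4L\varepsilon$, whence $X\ge1-\theta$. Then $P>1$ and (4.1) holds.

If $P-X<-\theta$, the opposite moves give $Y\le1/8$ and then $X\le\theta$. Thus $P<0$ and (4.1) holds. If $|P-X|\le\theta$, then (4.1) follows from $0\le X\le1+\theta/2$. $\square$

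**Proof of Theorem 2.2.** If $2^{20}(2a)^{21}\le d$, let $k$ be the largest integer with $2^{20}(a2^k)^{21}\le d$. Otherwise let $k=1$. In both cases $\log d\le a_1k$ for an absolute constant $a_1$. Apply Lemma 3.2, with $\Lambda=a2^k$.

Since $1\le s\le cM\log d\le cM^2$, we have $1\le\sqrt c\,M$. So the network has at most

$$a(s/k+1)\le a(ca_1+\sqrt c)M$$

variables. For small $c$ this is at most $M/16$ and at most $M/C_{2a}$.

In the first case use Lemma 4.3(b). A suitable prime exists by Bertrand's postulate, and $4p^3\le d$. Since $3p\le2^p$, the height is at most $(n+1)^{p^2+p}$, and the right side of (5.1) is at least $(n+1)^{-O(d)}$. In the second case use Lemma 4.3(a). The right side of (5.1) is then a constant times $L^{-4}$.

For large $C$, Lemma 5.1 therefore converts any $(n+1)^{-Cd}$-equilibrium into a $\theta$-solution. This gives an approximate fixed point of the network. Round $U$ and $V$, and test which of the two strings solves the instance.

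The table is found by evaluating (5.2) at the vertices of $S$. Each polynomial $H$ is determined by $2^Q\le2^N$ evaluations of a rule, and $2^{O(k^2)}\le2^{O(N)}$. So the construction takes time polynomial in $R$. At a vertex each $X_i$ is $0$ or $L$, and each $P_i$ has denominator polynomial in $\Lambda$ and absolute value at most $W$. Hence each loss has $O(d\log(n+1))$ bits. $\square$

## 6. A variant for equilibria with a prescribed probability

The *threshold problem* asks whether a given game has an equilibrium with $x_{1,1}\ge t$, for a given rational $t$. The size of a circuit is again the number of its inputs and gates.

**Theorem 6.1.** *For suitable absolute constants $c$ and $C$, let $n\ge1$ and $2\le d\le N$, and let a Boolean circuit with one output have size $s\le cM\log d$. In time polynomial in $R$ one can construct a game of format $(N,n)$, with losses of at most $Cd\log(n+1)$ bits, such that:*

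(i) *if the circuit is not satisfiable, every $(n+1)^{-Cd}$-equilibrium has $x_{1,1}<1/(2L)$;*

(ii) *if it is satisfiable, some exact equilibrium has $x_{1,1}>1/(2L)$.*

**Proof.** We use the devices of Section 3. Take input words $U$ with the rule $U^+=[U]$, simulate the circuit on $U$, and construct $F_U$. Let $G$ be the output bit, extended by (3.1). Add one variable $X_*$ with the rule $\min(1-F_U,G)$.

At an approximate fixed point there are two possibilities. Either $U$ is not legible and $X_*\le\delta$, or $U$ is sharp and $X_*$ is within $\delta$ of the output of the circuit on $\hat U$.

This network satisfies the bounds of Lemma 3.2, after enlarging $a$ if necessary. Convert it into a game as in Section 5, and number the players and strategies so that $X_*=Lx_{1,1}$. This proves (i).

For (ii), let $U^*$ be the code vector of a satisfying assignment. For each register $i$ holding an input word, replace $P_i$ in (5.2) by its projection $\tilde P_i$ onto the interval $[U_i^*-1/\Lambda,U_i^*+1/\Lambda]$. The modified losses are continuous, and the function $z$ defined from them by (2.1) satisfies $x_j^{\mathsf T}z_j(x)=0$ for all $j$. By Brouwer's theorem there is an $x\in S$ with $z(x)\le0$; see [7, Section 3].

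The estimates in Lemma 5.1 use only the equilibrium inequalities and the bound $W$, and $|\tilde P_i|\le1\le W$. So the associated vector $X$ satisfies (4.1), with $\tilde P_i$ in place of $P_i$ for the input words. For these words,

$$|\operatorname{clip}X_i-U_i^*|\le1/\Lambda+\theta\le1/(3K),$$

and hence $f_i(\operatorname{clip}X)=U_i^*$. The equations of the registers outside $I$ have not changed, so (4.2) gives $|P_i(X)-U_i^*|\le1/(2\Lambda)$. Thus $\tilde P_i(X)=P_i(X)$, and $x$ is an equilibrium of the original game. Its input words encode the satisfying assignment, so $X_*\ge1-\delta>1/2$. $\square$

By the sparsification lemma of [11], the ordinary exponential time hypothesis implies that, for some $\gamma>0$, satisfiability of circuits of size $s$ cannot be decided in time $O(2^{\gamma s})$. The proof of Corollary 2.4 and Lemma 2.5 now give the following result.

**Corollary 6.2.** *Under the exponential time hypothesis there are positive constants $c'$ and $C'$ such that, on any dense family with $\max(n,d)\ge C'$, the threshold problem cannot be decided in time $O(d^{c'M})$. On such families with $d=N$, and for numbers of polynomial length, its complexity is $N^{\Theta(M)}$. For two-strategy games this is $R^{\Theta(\log\log R)}$.*

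## 7. The number of steps of the product-ray algorithm

Let $n=1$. Start the product-ray algorithm at the barycenter of $S$ with grid size $m^{-1}$, resolving degeneracy lexicographically. Let $\bar z$ be the piecewise linear approximation of $z$ on the V-triangulation. We use the following facts from [7, Section 3].

- The algorithm follows a continuous path. Between consecutive pivot steps the path lies in one simplex, whose diameter in the maximum norm is at most $N/m$.
- At each point of the path, all strategies $(j,h)$ with $\bar z_{j,h}<\max_l\bar z_{j,l}$ have the same probability.
- That probability is $1/2$ at the start of the path and $0$ at its end.

**Theorem 7.1.** *For every sufficiently large $N$ there is a game with $N$ players and two strategies each on which the product-ray algorithm, started at the barycenter with any grid size $m^{-1}\le2^{-\sqrt N}$, makes at least $N^{N/400}$ pivot steps.*

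**Proof.** Let $K$ be the largest integer with $2^{20}(2K)^{21}\le N-1$. Put $\Lambda=2K$ and $q=\lfloor(N-1)/16\rfloor-1$. Let $g$ take the values $0$ and $1$ alternately at the points $1/4+t/(2K)$, $t=0,\dots,K$. Let it be linear between these points and constant on each side of $[1/4,3/4]$.

Consider the $\Lambda$-network with variables $X_0,\dots,X_q$ and rules $f_0=0$ and $f_i=g(X_{i-1})$. Represent it by Lemma 4.3(b) for format $(N-1,1)$, so that $L=1$, $\theta=p^{-3}$ and $W=(3p)^p$.

Add a player whose two strategies have constant losses $0$ and $1$, and let $\omega$ be the probability of his worse strategy. Replace $P_0$ by $\omega/\theta$, which is at most $W$. Define the other losses by (5.2). On the path, $\omega$ is the common probability described above. We consider the part of the path after the last point with $\omega=\theta$. On this part $0\le\omega\le\theta$.

The difference between the two losses of a player is $2N$-Lipschitz, so its interpolation error is at most $2N^2/m$. Since $p\le N^{1/3}$, we have for large $N$

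$$\frac{\eta\theta}{4}=\frac{\theta^2}{96W}\ge2^{-O(N^{1/3}\log N)}>\frac{2N^2}{m}.$$

Hence a strategy that is worse than its alternative by at least $\eta\theta/4$ has probability $\omega\le\theta$. By (5.2), $P-X>\theta$ implies $Y\ge1-\theta$ and then $X\ge1-\theta$. Similarly, $P-X<-\theta$ implies $Y\le\theta$ and $X\le\theta$. Every point on this part of the path therefore gives a $\theta$-solution. By (4.1) and (4.2),

$$|X_0-\omega/\theta|\le\theta,\qquad|X_i-g(X_{i-1})|\le1/\Lambda\le1/4\quad(1\le i\le q).$$

Say that a variable *crosses* on a segment of the path if it is at most $1/4$ at one end and at least $3/4$ at the other. The variable $X_0$ crosses on the whole part considered. If $X_{i-1}$ crosses on a segment, it passes successively through the $K+1$ breakpoints of $g$. Then $X_i$ crosses on $K$ subsegments with disjoint interiors.

By induction, $X_q$ crosses on $K^q$ segments with disjoint interiors. None of them fits in one simplex, so each contains a pivot step in its interior. For large $N$ we have $K\ge N^{1/22}$ and $q\ge N/17$, so $K^q\ge N^{N/400}$. $\square$

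Theorem 7.1 concerns a single run, and restarts might avoid the long path in this particular game. Under Hypothesis 2.3, however, no restart scheme is polynomial on all two-strategy games. Suppose that a scheme could always halve the error $\max_{j,h}z_{j,h}(x)$ in time polynomial in the length of the table, until the error is at most $2^{-CN}$. It would reach that accuracy after $O(N)$ halvings, contrary to Corollary 2.4. This conclusion holds for every triangulation, every number of rays and every choice of starting points.
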